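# Sharp joint bounds on the payoff and the risk of European call options from any number of moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the first $n$ moments of a nonnegative asset price are known and strictly feasible. Zuluaga, Peña and Du bounded the expected payoff of a European call for $n=3$, and the variance of the payoff for $n=2$. For every $n\ge2$ and any $k$ strikes, we determine the closure of the set of possible first and second moments of the $k$ call payoffs. Higher payoff moments, up to order $n$, can be included. The boundary of this set is exactly the image of an explicit family of atomic distributions. For first and second moments, the family has $2k-1$ parameters, regardless of $n$.

For one call and $n\ge3$, the family is a closed curve. Given an expected payoff strictly between its bounds, the sharp bounds on the variance come from the two solutions of one scalar equation. We write them in closed form for $n=3$. They are expressible by radicals for $n=4$, and in general they are not for any $n\ge5$.

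## 1 Introduction

A few moments of an asset price confine the value of an option on it to an interval. The endpoints of this interval are known as *semiparametric bounds*, and they hold in every model that reproduces the moments. The same bounds arise in inventory theory and reinsurance, where the payoff of a call represents lost sales or a stop-loss claim.

The sharp upper bound on the expected payoff given two moments is due to Scarf [16] and Lo [13]. Grundy [6] considered a single moment of higher order. Zuluaga, Peña and Du [19] took two further steps. With three moments, they found the sharp lower bound on the expected payoff, and an upper bound that they proved sharp on part of the parameter range [19, Theorems 3–5]. With two moments, they found sharp bounds on the variance of the payoff, with or without a prescribed expected payoff [19, Theorems 7–10].

Sharp bounds on the expected payoff alone, given up to four moments, were obtained by Jansen, Haezendonck and Goovaerts [10]; see also De Schepper and Heijnen [3] and Hürlimann [9]. The two-moment variance problem was taken up again by Han, Du and Zuluaga [8] and by Guo, He, Jiang and Wang [7]. We know of no explicit solution of the variance problem with three or more moments.

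Here we treat the payoff and its risk together, for any number $n\ge2$ of strictly feasible moments. Section 2 describes the closure of the joint range of $d\ge2$ payoff moments at one or several strikes (Theorem 1). The only condition is that the orders at each strike come in consecutive pairs, with order $n$ allowed alone. The boundary of the range is the image of an explicit $(d-1)$-parameter family of distributions, and every interior point is attained in an explicit $d$-parameter family. The bounds considered in [19] are determined by projections and sections of the case $d=2$.

Section 3 works out that case for $n\ge3$ (Theorem 2). It gives formulas for three moments (Theorem 3), and for any number of moments when the strike is large (Theorem 4). It also shows that four is the largest number of moments for which the variance bounds can always be written in radicals (Theorem 5). We do not claim the bounds on the expected payoff alone for $n\le4$ as new. Proofs are collected in the Appendix.

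The argument rests on the observation that the joint problem has more structure than the payoff problem. The powers of the price together with a call payoff do not form a weak Chebyshev system, but they do once the *square* of the payoff is added. The zero count behind this is a form of the even-sequence principle for Birkhoff splines, due to Atkinson and Sharma [1]; see Goodman and Lee [5] for the Budan–Fourier approach. The passage from Chebyshev systems [12] to weak ones by smoothing follows Micchelli and Pinkus [14]. We prove the versions that we need.

For numerical data, an individual bound on an expectation can be computed by semidefinite programming, as in Bertsimas and Popescu [2]. Our results describe the whole range at once and identify the extremal distributions.

## 2 Joint bounds on the payoffs of European calls

Let $S\ge0$ be the asset price at maturity. Fix $n\ge2$ and $\sigma=(\sigma_0,\dots,\sigma_n)$ with $\sigma_0=1$. A distribution $\pi$ on $\mathbb R_+$ is *feasible* if $\mathbb E_\pi(S^i)=\sigma_i$ for $i=0,\dots,n$.

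Let $A$ be a finite set of pairs $(K,j)$, where $K>0$ is a strike and $j\in\{1,\dots,n\}$ is an order. Put $d=|A|$ and
$$
g(s)=\Big(\big((s-K)^+\big)^j\Big)_{(K,j)\in A},\qquad
C=\operatorname{cl}\{\mathbb E_\pi(g(S)):\pi\text{ feasible}\}\subset\mathbb R^d .
$$

We call $A$ *admissible* if it is a disjoint union of sets of the forms $\{(K,j),(K,j+1)\}$ and $\{(K,n)\}$. Orders 1 and 2 at each of $k$ strikes give an admissible set. So do all the orders $1,\dots,n$ at each of $k$ strikes. Hence every $A$ is contained in an admissible set.

### 2.1 A family of atomic distributions

Define the Hankel matrices
$$
H_{2i}=(\sigma_{a+b})_{a,b=0}^i,\qquad H_{2i+1}=(\sigma_{a+b+1})_{a,b=0}^i .
$$
We call $\sigma$ *strictly feasible* if $H_{n-1}$ and $H_n$ are positive definite. In that case $\sigma$ is interior to the cone of moment vectors on $\mathbb R_+$ [12, Theorem V.10.1].

The remaining feasible cases are trivial. If one of the two matrices is singular, some nonzero polynomial of degree at most $n$ that is nonnegative on $\mathbb R_+$ has expectation zero. The feasible distribution is then carried by its zeros, and is unique.

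Assume that $\sigma$ is strictly feasible. With $D_j=\det H_j$ and $D_{-1}=D_{-2}=1$, set
$$
\zeta_j=\frac{D_jD_{j-3}}{D_{j-1}D_{j-2}}>0,\qquad j=1,\dots,n.
$$

Given $c_1,\dots,c_N\ge0$, put $c_0=0$ and $c_j=0$ for $j>N$. Let $J(c)$ be the symmetric tridiagonal matrix with rows $0,\dots,\lfloor N/2\rfloor$ and entries
$$
J_{ii}=c_{2i}+c_{2i+1},\qquad J_{i-1,i}=\sqrt{c_{2i-1}c_{2i}} .
$$
We write $\langle c_1,\dots,c_N\rangle$ for the distribution defined by $\mathbb E(f(S))=f(J(c))_{00}$. Its atoms are eigenvalues of $J(c)$, and they include all the eigenvalues when no off-diagonal entry vanishes.

The *weight* of a distribution on $\mathbb R_+$ with finite support is twice its number of positive atoms, plus one if it has an atom at $0$. The following facts are classical [18]; see also [4].

**Proposition 1 (Stieltjes).**

*(i) The map $c\mapsto\langle c\rangle$ is a bijection from $(0,\infty)^N$ onto the distributions on $\mathbb R_+$ of weight $N+1$. If $c_j=0$, then $\langle c\rangle=\langle c_1,\dots,c_{j-1}\rangle$.*

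*(ii) The $j$-th moment of $\langle c\rangle$ is $c_1\cdots c_j$ plus a fixed polynomial in $c_1,\dots,c_{j-1}$. For $j\le n$, its first $j$ moments are $\sigma_1,\dots,\sigma_j$ if and only if $c_i=\zeta_i$ for all $i\le j$.*

*(iii) Under $\langle c\rangle$, for $\theta>0$,*
$$
\mathbb E\big((1+\theta S)^{-1}\big)=1/(1+c_1\theta/(1+c_2\theta/(1+\cdots+c_N\theta))).
$$

Along a sequence of feasible distributions, part of the $n$-th moment may escape to infinity. We therefore call $\pi$ *relaxed* if it has the moments $\sigma_0,\dots,\sigma_{n-1}$ and
$$
\Delta(\pi):=\sigma_n-\mathbb E_\pi(S^n)\ge0 .
$$
For such $\pi$, let $G(\pi)$ be $\mathbb E_\pi(g(S))$ with $\Delta(\pi)$ added to each coordinate of order $n$.

For $d\ge2$, define the following family of relaxed distributions, in which all $t_i\ge0$:
$$
\Gamma_d=\big\{\langle\zeta_1,\dots,\zeta_n,t_1,\dots,t_{d-1}\rangle\big\}\ \cup\ \big\{\langle\zeta_1,\dots,\zeta_{n-1},t_1,\dots,t_{d-1}\rangle:\ t_1\le\zeta_n\big\}.
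$$

### 2.2 Bounds for up to $n$-th order moment information

We can now state the main result.

**Theorem 1.** *Let $n\ge2$, let $\sigma$ be strictly feasible, and let $A$ be admissible with $d\ge2$. Then $C$ is compact and convex, has nonempty interior, and equals $\{G(\pi):\pi\text{ relaxed}\}$. Moreover:*

*(i) The boundary of $C$ is*
$$
\partial C=\{G(\pi):\pi\in\Gamma_d\}.
$$

*(ii) Every interior point of $C$ equals $\mathbb E_\pi(g(S))$ for a feasible distribution $\pi=\langle\zeta_1,\dots,\zeta_n,t_1,\dots,t_d\rangle$ with all $t_i>0$.*

*Proof.* Given in the Appendix. □

The family $\Gamma_d$ does not depend on the strikes, and *every* one of its members gives a boundary point. Its members have at most $\lfloor(n+d+1)/2\rfloor$ atoms, about half the general Carathéodory bound of $n+d+1$.

Theorem 1 turns into sharp bounds as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\varphi$ be a linear function on $\mathbb R^d$. Let $L$ be an affine subspace of dimension at least one that meets $\operatorname{int}C$. Then*
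$$
\sup\{\varphi(G(\pi)):\pi\text{ feasible},\ G(\pi)\in L\}=\max\{\varphi(G(\pi)):\pi\in\Gamma_d,\ G(\pi)\in L\},
$$
*and likewise for the infimum.*

*Proof.* The set $L\cap C$ is the closure of $L\cap\operatorname{int}C$. By Theorem 1(ii), the supremum is therefore the maximum of $\varphi$ on $L\cap C$. This is attained at an extreme point of $L\cap C$, which lies in $\partial C$ because $\dim L\ge1$. Now apply Theorem 1(i). □

Admissibility cannot simply be dropped. Take $n=2$ and $A=\{(\frac32,1),(\frac52,1)\}$. We have
$$
\tfrac12(s-1)^2\ge(s-\tfrac32)^++(s-\tfrac52)^+,
$$
with equality only at $s=1,2,3$. If $\sigma$ is the moment vector of the uniform distribution on these points, that distribution is the only relaxed maximizer of the sum of the two expected payoffs. It has three atoms, while members of $\Gamma_2$ have at most two.

### 2.3 An application to option portfolios

Let $f$ be the payoff of a portfolio of cash, the asset, and calls or puts with strikes $K_1,\dots,K_k$. Take orders 1 and 2 at each strike, so that $d=2k$. For $K\le K'$,
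$$
(s-K)^+(s-K')^+=\big((s-K')^+\big)^2+(K'-K)(s-K')^+ ,
$$
and this also holds for $K=0$. Hence $\mathbb E(f(S))$ and $\mathbb E(f(S)^2)$ are affine functions of $\mathbb E(g(S))$.

Corollary 1 gives the sharp bounds on $\mathbb E(f(S))$, with or without quoted prices for some of the calls. It also gives the sharp bounds on $\mathbb V\mathrm{ar}(f(S))$ for a prescribed $\mathbb E(f(S))$. In both cases the prescribed values must be interior to their range. The optimization that remains need not be convex, but it has $2k-1$ variables however many moments are known.

## 3 Bounds on the payoff and the risk of a single call

In this section $n\ge3$, $\sigma$ is strictly feasible, $\mu=\sigma_1$, and $A=\{(K,1),(K,2)\}$. As in [19], we consider three pairs of sharp bounds over the feasible distributions:

- $\underline p$ and $\overline p$ are the infimum and supremum of $\mathbb E_\pi((S-K)^+)$;
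- $\underline q$ and $\overline q$ are those of $\mathbb V\mathrm{ar}_\pi((S-K)^+)$ subject to $\mathbb E_\pi((S-K)^+)=\widehat\mu$;
- $\underline r$ and $\overline r$ are those of $\mathbb V\mathrm{ar}_\pi((S-K)^+)$ without this constraint.

### 3.1 Risk bounds for any number of moments

The family $\Gamma_2$ consists of the distinct distributions
$$
\pi_\tau=\begin{cases}\langle\zeta_1,\dots,\zeta_{n-1},\tau\rangle&\text{if }0\le\tau\le\zeta_n,\\[2pt]
\langle\zeta_1,\dots,\zeta_n,\tau-\zeta_n\rangle&\text{if }\tau\ge\zeta_n.\end{cases}
$$
Put
$$
X(\tau)=\mathbb E_{\pi_\tau}((S-K)^+),\qquad Y(\tau)=\mathbb E_{\pi_\tau}\big(((S-K)^+)^2\big).
$$
These functions are continuous. By Proposition 1(iii), $\pi_\tau\to\pi_0$ weakly as $\tau\to\infty$. Third moments stay bounded, so $(X,Y)$ is a closed curve.

**Theorem 2.** *Let $n\ge3$, let $\sigma$ be strictly feasible, and let $K>0$.*

*(i) We have $\underline p=\min_\tau X(\tau)$ and $\overline p=\max_\tau X(\tau)$. The maximizer is unique.*

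*(ii) If $\underline p<\widehat\mu<\overline p$, the equation $X(\tau)=\widehat\mu$ has exactly two solutions. The values of $Y(\tau)-\widehat\mu^2$ at these solutions are $\underline q$ and $\overline q$, and $\underline q<\overline q$.*

*(iii) We have $\underline r=\min_\tau(Y(\tau)-X(\tau)^2)$ and $\overline r=\max_\tau(Y(\tau)-X(\tau)^2)$.*

*Proof.* Given in the Appendix. □

A minimizer and the maximizer of $X$ cut the closed curve into two arcs. Each arc contains one of the solutions in (ii), so both can be found by bisection.

### 3.2 Closed-form bounds

Let $e_i(x)=(1,x,\dots,x^i)^T$, and define the polynomials
$$
\kappa_{2i}(x)=e_i(x)^TH_{2i}^{-1}e_i(x),\qquad \kappa_{2i+1}(x)=x\,e_i(x)^TH_{2i+1}^{-1}e_i(x).
$$
The degree of $\kappa_j$ is $j$.

For $n=3$, write $\sigma=(1,\mu,\gamma\mu^2,\beta\mu^3)$ as in [19]. Strict feasibility means $\mu>0$, $\gamma>1$ and $\beta>\gamma^2$, and we have
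$$
\kappa_2(x)=1+\frac{(x-\mu)^2}{(\gamma-1)\mu^2},\qquad
\kappa_3(x)=\frac x\mu\left(1+\frac{(x-\gamma\mu)^2}{(\beta-\gamma^2)\mu^2}\right).
$$

**Theorem 3.** *Let $n=3$, let $\sigma$ be strictly feasible, and let $K>0$. Then*
$$
\overline p=\max_{x\ge\gamma\mu}\ \frac{x-K}{\max\{\kappa_2(x),\kappa_3(x)\}}. \tag{1}
$$
*Let $\underline p<\widehat\mu<\overline p$. For $j=2,3$, the equation $\widehat\mu\,\kappa_j(x)=x-K$ has exactly two roots $x_j^-<x_j^+$ in $(K,\infty)$, and*
$$
\overline q=\widehat\mu\big(\min\{x_2^+,x_3^+\}-K\big)-\widehat\mu^2,
$$
$$
\underline q=\begin{cases}\mu(\gamma\mu-K)-K\widehat\mu-\widehat\mu^2&\text{if }\widehat\mu\le\mu-K/\gamma,\\[2pt]
\widehat\mu\big(\max\{x_2^-,x_3^-\}-K\big)-\widehat\mu^2&\text{if }\widehat\mu>\mu-K/\gamma.\end{cases}
$$

*Proof.* Given in the Appendix. □

Formula (1) is the exact value estimated in [19, Theorem 5], and is a compact form of the three-moment bound of [10]. The formulas for $\underline q$ and $\overline q$ extend [19, Theorems 7 and 8] to three moments.

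As an example, take $\sigma=(1,1,2,6)$, $K=2$ and $\widehat\mu=1/6$. Then $x_2^\pm=4\pm\sqrt2$, $x_3^-=\sqrt6$ and $x_3^+=4$. The third moment lowers $\overline q$ from its two-moment value $(11+6\sqrt2)/36\approx0.541$ to $11/36\approx0.306$. This value is attained by masses $\frac14,\frac23,\frac1{12}$ at $0,1,4$.

For large strikes, a single polynomial gives both risk bounds for every $n\ge3$.

**Theorem 4.** *Let $n\ge3$ and let $\sigma$ be strictly feasible. Let $\xi$ be the largest eigenvalue of $J(\zeta_1,\dots,\zeta_n)$, and let $K\ge\xi$. Then*
$$
\underline p=0,\qquad \overline p=\max_{x>K}\frac{x-K}{\kappa_n(x)}.
$$
*If $0<\widehat\mu<\overline p$, the equation $\widehat\mu\,\kappa_n(x)=x-K$ has exactly two roots $x^-<x^+$ in $(K,\infty)$, and*
$$
\underline q=\widehat\mu(x^--K)-\widehat\mu^2,\qquad \overline q=\widehat\mu(x^+-K)-\widehat\mu^2 .
$$

*Proof.* Given in the Appendix. □

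The next result determines how far formulas in radicals can go.

**Theorem 5.** *Let $\sigma$ be strictly feasible.*

*(i) Let $n\in\{3,4\}$, $K>0$ and $\underline p<\widehat\mu<\overline p$. Put $\widetilde\mu=\widehat\mu-\mu+K$. Each of $\underline q+\widehat\mu^2$ and $\overline q+\widehat\mu^2$ has one of the following forms, with $j\in\{n-1,n\}$:*

- *$\widehat\mu(x-K)$, where $\widehat\mu\,\kappa_j(x)=x-K$;*
- *$\sigma_2-2K\mu+K^2-\widetilde\mu(K-x)$, where $x=0$ or $\widetilde\mu\,\kappa_j(x)=K-x$.*

*In particular, $\underline q$ and $\overline q$ are expressible by radicals in $\sigma$, $K$ and $\widehat\mu$.*

*(ii) Let $n\ge5$ and let $\sigma$ be rational. There are rational $K>0$ and $\widehat\mu\in(\underline p,\overline p)$ for which $\underline q$ and $\overline q$ are algebraic numbers of degree $n$ whose Galois group is the symmetric group $\mathfrak S_n$. Neither is then expressible by radicals.*

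*Proof.* Given in the Appendix. □

### 3.3 An inventory management application

Let $S$ be a demand and $K$ an order quantity. With unit price $a>0$ and unit cost $b$, the profit is $\Pi=a\min\{S,K\}-bK$. Han, Du and Zuluaga [8] studied the worst case of $\mathbb E(\Pi)-\lambda\sqrt{\mathbb V\mathrm{ar}(\Pi)}$, for $\lambda\ge0$, given two moments of demand. Note that
$$
\min\{s,K\}=s-(s-K)^+,\qquad \min\{s,K\}^2=s^2-((s-K)^+)^2-2K(s-K)^+ .
$$
The criterion is thus a continuous function on $C$ that is nondecreasing in the second coordinate, so its minimum is attained on $\partial C$. By Theorem 1, its worst case given $n\ge3$ strictly feasible moments is
$$
\min_{\tau\ge0}\ a\Big(\mu-X(\tau)-\lambda\sqrt{\sigma_2-Y(\tau)-2KX(\tau)-(\mu-X(\tau))^2}\Big)-bK .
$$

## 4 Appendix

Let $U$ be the span of $1,s,\dots,s^n$ and the coordinates of $g$. These $n+d+1$ functions are continuous and linearly independent. A function has *at most $N$ sign changes* if there are no $N+2$ increasing points at which it takes nonzero values of alternating signs.

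**Lemma 1.** *If $A$ is admissible, every $u\in U$ has at most $n+d$ sign changes on $\mathbb R_+$.*

*Proof.* Suppose that $u$ alternates in sign at $n+d+2$ points. Choose $B$ beyond these points and all the strikes. Each one-sided derivative of order $0,\dots,n$ at $0$, at $B$, or at a strike is a nonzero linear functional on $U$. After a small perturbation of $u$ that preserves the alternation, none of them vanishes. Then $u$ has at least $n+d+1$ zeros in $(0,B)$, none at a strike.

Let $V(s\pm)$ be the number of sign changes in the sequence $u(s\pm),u'(s\pm),\dots,u^{(n)}(s\pm)$. On each interval $(a,b)$ between consecutive points among $0$, the strikes and $B$, the function $u$ is a polynomial of degree $n$. By the Budan–Fourier theorem it has at most $V(a+)-V(b-)$ zeros there. Summing, the total number of zeros is at most
$$
n+\sum_K\big(V(K+)-V(K-)\big). \tag{2}
$$

The sequences at $K-$ and $K+$ differ only in the positions $j$ with $(K,j)\in A$. Change these positions one block of $A$ at a time.

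- For a block $\{j,j+1\}$ with $j+1<n$, the entries in positions $j-1$ and $j+2$ stay fixed. The number of sign changes between them lies in $\{0,1,2,3\}$ and keeps its parity. It therefore grows by at most 2.
- The block $\{n-1,n\}$ affects only two adjacent pairs, so it adds at most 2.
- The block $\{n\}$ adds at most 1.

Thus (2) is at most $n+d$, a contradiction. □

We identify $[0,\infty]$ with $[0,1]$ through $z=s/(1+s)$. The vector function
$$
F(z)=(1+s)^{-n}\,(1,s,\dots,s^n,g(s))
$$
extends continuously to $z=1$. Its first $n+1$ coordinates are $z^i(1-z)^{n-i}$, which span the polynomials in $z$ of degree at most $n$. In particular, $\ell\cdot F\equiv1$ for some vector $\ell$.

Let $M$ be the set of vectors $\int F\,d\nu$, where $\nu$ ranges over the finite nonnegative measures on $[0,1]$. This is a closed convex cone with nonempty interior. The *weight* of $\nu$ counts each atom in $(0,1)$ twice and each atom at an endpoint once. It is infinite if the support of $\nu$ is infinite.

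We use two classical results.

**(T)** Suppose that $N$ continuous functions on $[0,1]$ span a space containing the constants, and that no nontrivial combination of them has $N$ zeros. A point of their moment cone is on the boundary if and only if it has a representing measure of weight at most $N-1$. Every interior point has a representing measure of weight $N$ with no atom at $1$ [12, Sections II.2 and II.3].

**(G)** If a bounded continuous function on $\mathbb R$ is not identically zero and has at most $N$ sign changes, then its convolution with a Gaussian density has at most $N$ real zeros [11, Chapter 5, Section 3].

**Lemma 2.** *Let $A$ be admissible.*

*(a) If $\nu$ has weight at most $n+d$, then $\int F\,d\nu\in\partial M$.*

*(b) Every point of $\partial M$ has a representing measure of weight at most $n+d$.*

*(c) Every point of $\operatorname{int}M$ has a representing measure of weight $n+d+1$ with no atom at $1$.*

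*Proof.* Extend $F$ continuously to $\mathbb R$ by constants. Let $F_\varepsilon$ be its convolution with the centered Gaussian density of variance $\varepsilon$, and let $M_\varepsilon$ be the moment cone of $F_\varepsilon$ on $[0,1]$. Then $F_\varepsilon\to F$ uniformly and $\ell\cdot F_\varepsilon\equiv1$. Each $F_\varepsilon(z)$ is an average of values of $F$, so $M_\varepsilon\subset M$. By Lemma 1 and (G), statement (T) applies to $F_\varepsilon$ with $N=n+d+1$.

We make two observations about a sequence $c_\varepsilon\to c$ with $\varepsilon\to0$.

First, if $c\in\operatorname{int}M$, then $c_\varepsilon\in\operatorname{int}M_\varepsilon$ for small $\varepsilon$. Otherwise, along a subsequence, there are unit vectors $\lambda_\varepsilon$ with $\lambda_\varepsilon\cdot F_\varepsilon\ge0$ on $[0,1]$ and $\lambda_\varepsilon\cdot c_\varepsilon\le0$. A limit point $\lambda$ satisfies $\lambda\cdot F\ge0$ and $\lambda\cdot c\le0$, which is impossible at an interior point.

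Second, suppose that $c_\varepsilon=\int F_\varepsilon\,d\nu_\varepsilon$, where $\nu_\varepsilon$ has weight at most $W$. The total masses $\ell\cdot c_\varepsilon$ are bounded. Along a subsequence the atoms and their masses converge, and the limit $\nu$ satisfies $c=\int F\,d\nu$. Atoms can merge, vanish or move to an endpoint, so $\nu$ has weight at most $W$. If $\nu$ has an atom at $1$ and no $\nu_\varepsilon$ does, an interior atom has moved to $1$. The weight of $\nu$ is then at most $W-1$.

(a) By (T), $\int F_\varepsilon\,d\nu\in\partial M_\varepsilon$. By the first observation, the limit $\int F\,d\nu$ is not in $\operatorname{int}M$.

(b) Let $c=\int F\,d\nu\in\partial M$. Since $M_\varepsilon\subset M$, we have $c\notin\operatorname{int}M_\varepsilon$. The segment from $\int F_\varepsilon\,d\nu\in M_\varepsilon$ to $c$ therefore contains a point $c_\varepsilon\in\partial M_\varepsilon$, and $c_\varepsilon\to c$. Apply (T) and the second observation.

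(c) Let $c\in\operatorname{int}M$. For small $\varepsilon$ we have $c\in\operatorname{int}M_\varepsilon$. By (T), $c$ has an $F_\varepsilon$-representation of weight $n+d+1$ with no atom at $1$. By (a), a limit of these measures cannot have smaller weight. The second observation then shows that it has no atom at $1$. □

**Proof of Theorem 1.** To a relaxed distribution $\pi$ associate the measure
$$
\nu_\pi=(1+s)^n\,\pi(ds)+\Delta(\pi)\,\delta_\infty .
$$
This is a bijection onto the measures $\nu$ for which the first $n+1$ coordinates of $\int F\,d\nu$ equal $\sigma$. Moreover, $\int F\,d\nu_\pi=(\sigma,G(\pi))$. Hence
$$
C':=\{G(\pi):\pi\text{ relaxed}\}=\{y:(\sigma,y)\in M\}.
$$
This set is closed and convex. It is bounded because $\sigma$ fixes the total mass of $\nu_\pi$.

Let $M_0$ be the projection of $M$ onto the first $n+1$ coordinates. Strict feasibility gives $\sigma\in\operatorname{int}M_0$. Since $\operatorname{int}M_0$ is the projection of $\operatorname{int}M$ [15, Theorem 6.6], $C'$ has nonempty interior. For $y\in C'$ we claim that
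$$
y\in\partial C'\iff(\sigma,y)\in\partial M. \tag{3}
$$
If $(\sigma,y)$ is interior to $M$, then $y$ is interior to $C'$. Otherwise, let $(\lambda,\eta)\ne0$ support $M$ at $(\sigma,y)$. We have $\eta\ne0$, since $\sigma\in\operatorname{int}M_0$. So $\eta$ supports $C'$ at $y$, which proves (3).

Next, $\nu_\pi$ has weight at most $n+d$ if and only if $\pi\in\Gamma_d$. We check this with Proposition 1, appending zeros to $c$ when necessary.

- If $\Delta(\pi)=0$, the weight condition says that $\pi=\langle c_1,\dots,c_{n+d-1}\rangle$ with $c_i\ge0$. The moment conditions say that $c_i=\zeta_i$ for $i\le n$.
- If $\Delta(\pi)>0$, the atom at infinity uses one unit of weight, so the condition is $\pi=\langle c_1,\dots,c_{n+d-2}\rangle$. The moment conditions say that $c_i=\zeta_i$ for $i<n$ and that $\Delta(\pi)=\zeta_1\cdots\zeta_{n-1}(\zeta_n-c_n)>0$.

These two cases together are exactly $\Gamma_d$. By (3) and Lemma 2(a),(b), we get $\partial C'=G(\Gamma_d)$.

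By (3) and Lemma 2(c), every interior point of $C'$ is attained by a feasible distribution of weight $n+d+1$. By Proposition 1, this distribution has the form stated in (ii). Finally,
$$
\operatorname{int}C'\subset\{\mathbb E_\pi(g(S)):\pi\text{ feasible}\}\subset C',
$$
and taking closures gives $C=C'$. □

From now on $n\ge3$ and $A=\{(K,1),(K,2)\}$. We write $G(\pi)=(X_\pi,Y_\pi)$.

**Lemma 3.** *Let $\pi,\pi'\in\Gamma_2$ satisfy $X_\pi=X_{\pi'}>(\mu-K)^+$. If the midpoint of $G(\pi)$ and $G(\pi')$ lies in $\partial C$, then $\pi=\pi'$.*

*Proof.* By (3), there is a nonzero $u\in U$ such that $\widehat u=u/(1+s)^n$ is nonnegative on $[0,\infty]$ and vanishes on the supports of $\nu_\pi$ and $\nu_{\pi'}$. Let $P$ and $Q$ be the polynomials that agree with $u$ on $[0,K]$ and $[K,\infty)$. Then
$$
Q-P=(s-K)\,l(s)
$$
with $l$ affine. The measure $\nu_\pi-\nu_{\pi'}$ annihilates the polynomials in $z$ of degree at most $n$. It therefore suffices to show that it is carried by at most $n+1$ points.

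*Case 1: $P\equiv0$.* Then $l$ is nonzero and nonnegative on $[K,\infty)$, so $u>0$ on $(K,\infty)$. This forces $X_\pi=0$, which is excluded.

*Case 2: $Q\equiv0$.* In the same way $u>0$ on $(0,K)$, so both distributions are carried by $\{0\}\cup[K,\infty)$. Then $X_\pi=\mu-K+K\pi(\{0\})$, and likewise for $\pi'$. Hence they have the same positive mass at $0$, which cancels in the difference.

What remains of each of $\nu_\pi$ and $\nu_{\pi'}$ has weight at most $n+1$. If neither has an atom at infinity, their difference has at most $2\lfloor(n+1)/2\rfloor\le n+1$ atoms. Otherwise it has at most $\lfloor n/2\rfloor+\lfloor(n+1)/2\rfloor+1=n+1$ atoms.

*Case 3: $P\not\equiv0$ and $Q\not\equiv0$.* On each side of $K$, $\widehat u$ is a nonzero polynomial in $z$ of degree at most $n$. Let $N_1$ and $N_2$ count its distinct zeros in $[0,K)$ and $(K,\infty]$. Let $\epsilon=1$ if $u(K)=0$, and $\epsilon=0$ otherwise. Zeros other than $0$, $K$ and $\infty$ are at least double, so $2N_i-1+\epsilon\le n$ for $i=1,2$. Hence $N_1+N_2+\epsilon\le n+1$. □

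**Proof of Theorem 2.** The formulas in (i) follow from Corollary 1 with $L=\mathbb R^2$. We have $\overline p>\underline p$ because $C$ has nonempty interior, and $\underline p\ge(\mu-K)^+$ by Jensen's inequality. The midpoint of the images of two maximizers lies in $\partial C$, so Lemma 3 gives uniqueness.

If $\underline p<\widehat\mu<\overline p$, the line $X=\widehat\mu$ meets $\operatorname{int}C$ and meets $\partial C$ in exactly two points. By Theorem 1 and Lemma 3, each of them is the image of exactly one member of $\Gamma_2$. Corollary 1 now gives (ii).

The function $Y-X^2$ is continuous and strictly increasing in $Y$. Its extreme values on $C$ are therefore taken on $\partial C$, which gives (iii). □

The next lemma is the usual formula for the masses of a Gauss-type quadrature.

**Lemma 4.** *Let $j\in\{n-1,n\}$, and let $\pi=\langle\zeta_1,\dots,\zeta_j,t\rangle$ belong to $\Gamma_2$. The mass of $\pi$ at each positive atom $x$ is $1/\kappa_j(x)$, and $\kappa_j(x)=\max\{\kappa_{n-1}(x),\kappa_n(x)\}$.*

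*Proof.* The distribution $\pi$ has the moments $\sigma_0,\dots,\sigma_j$. If $j=2i$, it has exactly $i+1$ atoms $x_a$, with masses $w_a$, and
$$
H_j=\sum_a w_a\,e_i(x_a)e_i(x_a)^T .
$$
The vectors $e_i(x_a)$ form a basis, so $w_a\,e_i(x_a)^TH_j^{-1}e_i(x_a)=1$. If $j=2i+1$, there are exactly $i+1$ positive atoms, and the same argument applies with $w_ax_a$ in place of $w_a$.

Now let $j'$ be either of $n-1$ and $n$. Since $\Delta(\pi)\ge0$, the matrix $H_{j'}$ dominates the corresponding Hankel matrix of $\pi$ in the semidefinite order. It therefore dominates the rank-one term contributed by any positive atom $x$ of mass $w$. This gives $w\kappa_{j'}(x)\le1$. □

**Proof of Theorem 3.** Put $m=\gamma\mu$ and
$$
h(x)=\frac{x-K}{\max\{\kappa_2(x),\kappa_3(x)\}}\qquad(x>0).
$$
A member of $\Gamma_2$ has at most two positive atoms. Its largest atom $x$ satisfies $\sigma_2\le x\mu$, so $x\ge m$. Equality holds only for $\pi_0$, which has mass $1/\gamma$ at $m$ and the rest at $0$. By Lemma 4, $h(m)=\mu-K/\gamma$. The largest atom of $\pi_\tau$ is continuous in $\tau$ and tends to infinity with the trace of $J$. Hence it takes every value in $[m,\infty)$.

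A member with $X_\pi>0$ is of one of two types.

*Type I: exactly one atom $x$ exceeds $K$.* By Lemma 4, $X_\pi=h(x)$ and $Y_\pi=X_\pi(x-K)$.

*Type II: two atoms exceed $K$.* Then $\pi$ is carried by $\{0\}\cup(K,\infty)$. By the Cauchy–Schwarz inequality,
$$
X_\pi=\mu-K\pi(S>0)\le\mu-K/\gamma=h(m).
$$

This shows that $\overline p\le\sup_{x\ge m}h(x)$. Conversely, a member with largest atom $x$ has $X_\pi\ge h(x)$. Formula (1) follows.

Let $\underline p<\widehat\mu<\overline p$. For $j=2,3$, the polynomial $\widehat\mu\kappa_j(x)-(x-K)$ is positive at $K$ and for large $x$. By (1), the two polynomials are negative at a common point of $(K,\infty)$. The cubic is positive at $0$, so it also has a negative root. Each polynomial therefore has exactly two roots in $(K,\infty)$ and is negative precisely between them. Consequently,
$$
\{x:h(x)\ge\widehat\mu\}=[x^-,x^+],\qquad x^-=\max\{x_2^-,x_3^-\},\quad x^+=\min\{x_2^+,x_3^+\},
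$$
and $h=\widehat\mu$ only at $x^-$ and $x^+$.

Let $\pi^-$ and $\pi^+$ be the two members with expected payoff $\widehat\mu$, ordered so that $Y_{\pi^-}<Y_{\pi^+}$. If $\widehat\mu>\mu-K/\gamma$, both are of type I. Their largest atoms are then $x^-$ and $x^+$ respectively, which gives the stated formulas.

Suppose instead that $\widehat\mu\le\mu-K/\gamma=h(m)$, so that $K<m$ and $x^-\le m$. We have
$$
((s-K)^+)^2+K(s-K)^+\ge s(s-K),
$$
with equality on $\{0\}\cup[K,\infty)$. Hence
$$
Y_{\pi^\pm}\ge Y_0:=\mu(\gamma\mu-K)-K\widehat\mu ,
$$
with equality if the member is of type II or is $\pi_0$.

Since $Y_{\pi^+}>Y_0$, the member $\pi^+$ is of type I and its largest atom exceeds $m$. That atom must be $x^+$. The member $\pi^-$ is either of type II, or of type I with largest atom $x^-$. In the latter case $x^-=m$, so $\pi^-=\pi_0$. In both cases $Y_{\pi^-}=Y_0$. □

**Proof of Theorem 4.** For $\tau\le\zeta_n$, the matrix $J(\zeta_1,\dots,\zeta_{n-1},\tau)$ is nonnegative and is bounded entrywise by $J(\zeta_1,\dots,\zeta_n)$. Its eigenvalues are therefore at most $\xi\le K$, and $X(\tau)=0$.

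The matrix $J(\zeta_1,\dots,\zeta_n,t)$ arises from $J(\zeta_1,\dots,\zeta_n)$ by adding $t$ to the last diagonal entry if $n$ is even, and by adding a row and a column if $n$ is odd. By interlacing, at most one of its eigenvalues exceeds $\xi$. The largest eigenvalue is continuous in $t$, equals $\xi$ at $t=0$, and tends to infinity.

Thus every $x>K$ is the only atom above $K$ of some member of $\Gamma_2$, and every member with $X_\pi>0$ arises in this way. By Lemma 4, such a member has
$$
X_\pi=\frac{x-K}{\kappa_n(x)},\qquad Y_\pi=X_\pi(x-K).
$$
All the claims now follow from Theorem 2. □

**Proof of Theorem 5.** (i) Let $\pi\in\Gamma_2$ have $X_\pi=\widehat\mu$. Since $\widehat\mu>(\mu-K)^+$, it has atoms strictly above and strictly below $K$. It has at most three atoms, so one of the two sides contains exactly one atom $x$.

If $x>K$, Lemma 4 gives the first form. If $x<K$, then $\mathbb E_\pi((K-S)^+)=\widetilde\mu$ and
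$$
Y_\pi=\mathbb E_\pi((S-K)^2)-\widetilde\mu(K-x).
$$
Here either $x=0$, or Lemma 4 gives $\widetilde\mu\kappa_j(x)=K-x$. This is the second form. All these equations have degree at most four.

(ii) A polynomial of degree $n$ is *Morse* if it has $n-1$ distinct complex critical points with distinct critical values. We use two standard results [17, Section 4.4 and Chapter 3].

- If $f\in\mathbb Q[x]$ is Morse, then $f(x)+b$ has Galois group $\mathfrak S_n$ over the function field $\mathbb Q(b)$.
- By Hilbert's irreducibility theorem, the rational values of $b$ for which the group over $\mathbb Q$ is still $\mathfrak S_n$ are dense in $\mathbb R$.

We claim that $f_a(x)=\kappa_n(x)-ax$ is Morse for all but finitely many $a$. Its critical points solve $\kappa_n'(x)=a$. Outside a finite set of values of $a$, they are distinct and are locally analytic functions $x_i(a)$. The critical values $v_i(a)=f_a(x_i(a))$ satisfy $v_i'(a)=-x_i(a)$, so no two of them agree identically. The product $\prod_{i\ne j}(v_i(a)-v_j(a))$ is symmetric in the critical points, and hence is a polynomial in $a$. It is nonzero, which proves the claim.

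The pairs $(K,\widehat\mu)$ with $K>\xi$ and $0<\widehat\mu<\max_{x>K}(x-K)/\kappa_n(x)$ form a nonempty open set. So do the corresponding pairs $(a,b)=(1/\widehat\mu,K/\widehat\mu)$. In the latter set, choose first a rational $a$ for which $f_a$ is Morse, and then a rational $b$ for which $f_a(x)+b$ has group $\mathfrak S_n$.

The roots $x^\pm$ in Theorem 4 are roots of this polynomial. The numbers $\underline q$ and $\overline q$ are nonconstant affine functions of them with rational coefficients. Since $\mathfrak S_n$ is not solvable for $n\ge5$, the result follows. □
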